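# The Cost of Optimizing Max-Norm Lipschitz Functions of Bounded Tensor Train Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many exact function values a randomized algorithm needs to maximize, to accuracy $\varepsilon$, a function on $[0,1]^d$ that is 1-Lipschitz in the maximum norm and has tensor train (TT) rank at most $R$. For every fixed $R\ge2$ and every sufficiently small fixed $\varepsilon$, the answer as $d\to\infty$ is $\exp(d^{1-\Theta(\varepsilon)})$, where the constants may depend on $R$. Bounded rank thus removes the curse of dimensionality, but already at rank two no method is polynomial. At rank one, $O_\varepsilon(d)$ values suffice. The upper bound is attained by cross interpolation combined with a beam search. It rests on a structure theorem: at any point, changing $k$ variables outside a small exceptional set changes the function by $O_R(\ln(2k)/\ln d)$.

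---

**A common way to optimize a black-box function** of many variables is to build a surrogate in the TT-format [1] by cross interpolation [3] and then search it for its largest element. Chertkov, Ryzhakov, Novikov and Oseledets [2] proposed the beam search `optima_tt` for the second stage. It is nearly exact in their experiments, but their guarantee loses a factor exponential in the dimension, and they ask which properties of a function make the method efficient.

We consider this question for the whole two-stage procedure, and for every other method that uses function values. The property we assume is the standard one in global optimization, a Lipschitz bound in the maximum norm. Without a rank bound it leads to a cost of at least $(c/\varepsilon)^d$ [4]. For functions of fixed exact rank, evaluated without noise, our contributions are these:

- We give a randomized algorithm of cost $\exp(O(d^{1-c\varepsilon}\ln(2/\varepsilon)))$, with constants depending on the rank. It needs no incoherence, conditioning or starting point.
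- We prove that, for small $\varepsilon$ and large $d$, every algorithm needs $\exp(\Omega(d^{1-C\varepsilon}))$ values already at rank two.
- We show that these functions obey a logarithmic continuity bound in the Hamming distance, outside a small set of coordinates that depends on the base point.

## BACKGROUND

Let $f$ be a real function of $d$ variables, continuous or discrete. For a prefix $u=(u_1,\dots,u_t)$, let $f_u=f(u,\cdot)$ be the resulting function of the remaining variables. Let $V_t$ be the span of all $f_u$ with $u$ of length $t$. We say that $f$ has *rank at most $R$* if $\dim V_t\le R$ for all $t$. Equivalently,
$$f(y)=G_1(y_1)G_2(y_2)\cdots G_d(y_d),$$
where the TT-cores $G_t$ are matrices with at most $R$ rows and columns. Adding a constant raises the rank by at most one. We write $\operatorname{osc}f=\sup f-\inf f$ and $[N]=\{1,\dots,N\}$.

Let $\mathcal F(d,R)$ be the class of functions $f:[0,1]^d\to\mathbb R$ of rank at most $R$ with
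$$|f(x)-f(y)|\le\max_t|x_t-y_t|.$$
An algorithm may be randomized and adaptive. It sees exact values of $f$, but not the cores. Let $\operatorname{cost}(d,R,\varepsilon)$ be the least number of values with which some algorithm, for every $f\in\mathcal F(d,R)$, finds a point of value at least $\max f-\varepsilon$ with probability at least $3/4$. Minimization is the same problem for $-f$.

## MAIN IDEA

**Theorem 1.**

(a) *For every $R$ there are $c,C>0$ such that, for all $d\ge2$ and $0<\varepsilon\le1$,*
$$\ln\operatorname{cost}(d,R,\varepsilon)\le C\,d^{\,1-c\varepsilon}\ln(2/\varepsilon).$$
*The same bound holds for the logarithm of the number of real arithmetic operations.*

(b) *There are absolute constants $C_0,\varepsilon_0,d_0>0$ such that, for all $R\ge2$, $0<\varepsilon\le\varepsilon_0$ and $d\ge d_0$,*
$$\ln\operatorname{cost}(d,R,\varepsilon)\ge d^{\,1-C_0\varepsilon}/10.$$

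(c) $\operatorname{cost}(d,1,\varepsilon)=O_\varepsilon(d)$.

The difficulty is a narrow peak that no sample hits. The rank-one case shows how the Lipschitz condition limits such peaks.

*Proof of (c).* Let $f=\prod_tf_t(x_t)$. We may assume $\|f\|_\infty>\varepsilon/2$, since otherwise every point is acceptable. Let $x$ maximize $|f|$. Suppose that exactly $m\ge2$ factors have a zero, and put $\lambda=\ln m$.

Take independent standard exponential variables $\xi_t$. For $z\in(0,1]$, move each of these $m$ coordinates toward a zero of its factor by the fraction $\min\{1,(\xi_t+\ln z)_+/\lambda\}$ of the way. Since the exponential law is memoryless,
$$\mathbb E|f|=\|f\|_\infty\prod_t(1-za_t),\qquad 1/m\le a_t\le1,$$
with $a_t$ independent of $z$. The product is at most $1/e$ at $z=1/\sum a_t$, and at least $1/2$ at half of this $z$. Halving $z$ moves the random point by at most $\ln2/\lambda$. Hence $\|f\|_\infty(1/2-1/e)\le\ln2/\lambda$, and $m\le e^{11/\varepsilon}$. This bound is also true for $m<2$.

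The function is nonzero whenever these $m$ coordinates are within $\varepsilon/2$ of those of $x$. So $O_\varepsilon(1)$ random points find a nonzero value with probability $3/4$. The coordinate lines through that point determine $f$ on a grid of step at most $\varepsilon$, at a cost of $O(d/\varepsilon)$ values. ∎

The same kind of noise yields our main structural result, proved in the Appendix.

**Theorem 2.** *For every $R$ there are $c_1>0$ and $C_1\ge1$ with the following property. Let $d\ge2$, $f\in\mathcal F(d,R)$ and $x\in[0,1]^d$. Then there is a set $X\subseteq[d]$ with $|X|\le C_1d^{1-c_1}$ such that, for every $k\ge1$,*
$$|f(y)-f(x)|\le C_1\frac{\ln(2k)}{\ln d}$$
*whenever $y$ differs from $x$ in at most $k$ coordinates, none of them in $X$.*

A peak therefore survives arbitrary changes of about $d^{c\varepsilon}$ non-exceptional variables. We will show that a cross interpolant is exact at some point obtained from the maximizer by such a change.

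### Description of the main algorithm

The input is access to the entries of a tensor $\mathcal Y$ on $[N]^d$ of rank at most $R$, and parameters $\delta,\eta\in(0,1]$. Put
$$\tau_0=(N+1)^{-R/\delta},\qquad M=\lceil4dR/\tau_0\rceil.$$
Given a set $\Omega$ of multi-indices, the *row* of a prefix $u$ of length $t$ is $(\mathcal Y[u,z_{t+1},\dots,z_d])_{z\in\Omega}$.

**Algorithm 1.**

1. Let $\Omega$ consist of $M$ independent uniform multi-indices. Let $I_0$ contain the empty prefix, and let $I_1,\dots,I_d$ be empty.
2. For $t=1,\dots,d$, enlarge $I_t$ within $I_{t-1}\times[N]$ until its rows form a basis of the span of the rows of $I_{t-1}\times[N]$. Store the expansion coefficients as the $t$-th core. These cores, followed by the vector $\mathcal Y[I_d]$, define a TT-tensor $\hat{\mathcal Y}$. It is zero if some $I_t$ is empty.
3. By the beam search of Lemma 1, find $x^+$ and $x^-$ that maximize and minimize $\hat{\mathcal Y}$ to within $\frac\eta4\operatorname{osc}\hat{\mathcal Y}$.
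4. If $\hat{\mathcal Y}=\mathcal Y$ at both points, return $x^+$. Otherwise add to $\Omega$ one of the two at which they differ, and go to step 2.

Checking the minimum as well as the maximum keeps the range of the surrogate comparable to that of $\mathcal Y$.

## COMPLEXITY OF THE ALGORITHM

**Theorem 3.** *Algorithm 1 makes at most $dR+1$ passes and reads $O(d^2NR^2(N+1)^{R/\delta})$ entries. For fixed $R$, its number of arithmetic operations is polynomial in this bound and $1/\eta$.*

*Proof.* The rows of $I_t$ stay independent when $\Omega$ grows, so $|I_t|\le R$. For a prefix $u$ of length $t$, let $\hat v(u)$ be the product of the first $t$ computed cores, and put
$$e_u=\mathcal Y_u-\sum_{u'\in I_t}\hat v(u)_{u'}\,\mathcal Y_{u'}\in V_t.$$
Then $e_\emptyset=0$, and $e_y=\mathcal Y[y]-\hat{\mathcal Y}[y]$ for a full multi-index $y$. Write $e_u|_n$ for $e_u$ with its first variable set to $n$. By the definition of the cores,
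$$e_{un}-e_u|_n\ \text{ vanishes on the suffixes of all elements of }\Omega.\tag{1}$$
Applying (1) along an element of $\Omega$ gives $\hat{\mathcal Y}=\mathcal Y$ on $\Omega$. So each new pass changes $\hat{\mathcal Y}$.

If no $I_t$ grew during a pass, uniqueness of the expansion coefficients would leave $\hat{\mathcal Y}$ unchanged. Hence there are at most $dR+1$ passes. They read at most $dRN(M+dR)+2(dR+1)$ distinct entries. The remaining work is Gaussian elimination and Lemma 1. ∎

## ACCURACY OF THE ALGORITHM

The next theorem assumes no continuity.

**Theorem 4.** *With probability at least $3/4$, the output of Algorithm 1 has the following property. For every $x\in[N]^d$ and every probability vector $w$ on $[d]$, there is $y\in[N]^d$ with*
$$\sum_{t:\,y_t\ne x_t}w_t\le\delta,\qquad\mathcal Y[x^+]\ge\mathcal Y[y]-\eta\operatorname{osc}\mathcal Y.$$

*Proof.* At termination $(1-\eta/2)\operatorname{osc}\hat{\mathcal Y}\le\operatorname{osc}\mathcal Y$, so $\mathcal Y[x^+]\ge\max\hat{\mathcal Y}-\eta\operatorname{osc}\mathcal Y$. It suffices to find $y$ satisfying the first inequality with $e_y=0$.

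For $h\in V_t$, let $\mu(h)$ be the fraction of suffixes at which $h\ne0$. Let $\kappa_t$ be the probability that evaluation at a fresh random suffix, as a functional on $V_t$, lies outside the span of the $M$ initially sampled evaluations. Every $h\in V_t$ that vanishes on the initial sample has $\mu(h)\le\kappa_t$.

Among $M+1$ functionals on $V_t$, at most $R$ lie outside the span of the others. By symmetry, $\mathbb E\kappa_t\le R/(M+1)$. Thus $\sum_t\kappa_t\le\tau_0$ with probability at least $3/4$. Assume this event.

Fix $\tau\in(0,1-\tau_0)$ and put $m_t=\tau+\kappa_1+\dots+\kappa_t$. We choose $y$ from left to right, keeping $\mu(e_{y_1\dots y_t})\le m_t$. Let $u$ be the prefix of length $t-1$ already chosen.

- If $\mu(e_u|_{x_t})\le m_{t-1}$, take $y_t=x_t$.
- Otherwise take $y_t$ with $\mu(e_u|_{y_t})\le m_{t-1}$. It exists because $\mu(e_u)$ is the average of the numbers $\mu(e_u|_n)$.

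By (1), the invariant persists. At the end $\mu(e_y)\le m_d<1$, and $e_y$ is a scalar, so $e_y=0$.

If $y_t\ne x_t$, then $V_t$ contains a function $h$ with $m_{t-1}<\mu(h)\le Nm_{t-1}$. This is possible for few thresholds. Choose a basis of $V_t$ greedily, each element having the least $\mu$ outside the span of the earlier ones. Let $\mu_1\le\mu_2\le\dots$ be these values, and let $s_j=\mu_1+\dots+\mu_j$. If the last nonzero coordinate of $h$ is the $j$-th, then $\mu_j\le\mu(h)\le s_j$. Therefore $m_{t-1}$ lies in
$$\bigcup_j[\mu_j/N,\,s_j)=\bigcup_j\big[\max(\mu_j/N,s_{j-1}),\,s_j\big).$$
Each interval on the right has endpoint ratio at most $N+1$. So the union has measure at most $R\ln(N+1)$ with respect to $dm/m$.

Now draw $\tau$ with density $1/((\tau+\tau_0)\ln(1/\tau_0))$. Since $m_{t-1}\le\tau+\tau_0$,
$$\Pr(y_t\ne x_t)\le\frac{R\ln(N+1)}{\ln(1/\tau_0)}=\delta.$$
Averaging with the weights $w_t$ shows that some $\tau$ gives the required $y$. ∎

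*Proof of Theorem 1(a).* Let $\mathcal Y$ be $f$ on the midpoint grid with $N=\lceil2/\varepsilon\rceil$. Let $x$ be its maximizer, so that $f(x)\ge\max f-\varepsilon/4$. Put
$$c=\min\{c_1,1/(2C_1)\},\qquad k=\lfloor d^{c\varepsilon}/(2C_1)\rfloor.$$
If $k=0$, exhaustive search meets the bound. Otherwise run Algorithm 1 with $\delta=k/(2d)$ and $\eta=\varepsilon/4$. Theorem 3 gives the stated cost, because $1/\delta=O(d^{1-c\varepsilon})$ and $c\le1/2$.

Take $X$ from Theorem 2, and note that $k|X|\le d$. Give weight $k+1$ to the coordinates in $X$ and weight $1$ to the others. The total is at most $2d$. Apply Theorem 4 to these weights, normalized. The resulting $y$ differs from $x$ on a set of weight at most $k$, that is, in at most $k$ coordinates, all outside $X$. By Theorem 2, $f(y)\ge f(x)-\varepsilon/2$. Since $\operatorname{osc}\mathcal Y\le1$, we get $f(x^+)\ge\max f-\varepsilon$. ∎

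## WORST-CASE MODEL FUNCTIONS

In this section we prove Theorem 1(b).

### A rough curve

Let $n=2^K\le d$ with $K$ even, and let $d\ge3$. Let $s(l)$ be the sum of the binary digits of $l$. The points
$$\gamma_j=A_j+\mathrm iB_j=\sum_{l=0}^{j-1}\mathrm i^{\,s(l)},\qquad j=0,\dots,n,$$
are the vertices of the Lévy C curve.

The sum over an aligned dyadic block of length $2^k$ is $(1+\mathrm i)^k$ times a power of $\mathrm i$. Every interval splits into such blocks, at most two of each length. Hence
$$|\gamma_j-\gamma_i|\le7\sqrt{|j-i|}.\tag{2}$$
If $j$ is the midpoint of a dyadic interval $[i,l]$ of length $2^{k+1}$, then $\gamma_l-\gamma_j=\mathrm i(\gamma_j-\gamma_i)$. Therefore
$$(A_j-A_i)(B_l-B_j)=(A_j-A_i)^2\ge0,\tag{3}$$
and this equals $(l-i)/4$ when $k$ is odd.

### A function of rank two

Let $\theta=1/(100\,n\ln d)$. Define the rows $r_j=(1,A_j)$, the columns $p_j=(1,-\theta B_j)^T$, and the projections $P_j=p_jr_j/(r_jp_j)$. By (2), every $r_ip_j$ lies in $[1/2,2]$.

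Form consecutive blocks $1,\dots,n-1$ of $\ell=\lfloor d/n\rfloor$ variables each, and leave the other variables unused. Let $j(t)$ be the block of variable $t$. For a set $S$ of used variables, put
$$F(S)=r_0\Big(\prod_{t\in S}P_{j(t)}\Big)p_n,$$
with the factors in increasing order. Then $F>0$, $F(\emptyset)=1$, and $F(S)$ depends only on which blocks $S$ meets.

Let $t\notin S$ and $j=j(t)$. Let $i$ and $l$ be the blocks of the nearest elements of $S$ to the left and right of $t$, or $0$ and $n$ if there are none. Then
$$\frac{F(S\cup t)}{F(S)}=\frac{(r_ip_j)(r_jp_l)}{(r_ip_l)(r_jp_j)}=1-\frac{\theta(A_j-A_i)(B_l-B_j)}{(r_ip_l)(r_jp_j)}.\tag{4}$$
By (2), this ratio differs from $1$ by at most $(l-i)/(n\ln d)$.

Over the elements of any set, the spans $l-i$ between their two neighbors add up to at most $2n$. So in a set of $s$ elements, one has span at most $2n/s$. Keep one element per block and remove such elements one at a time. This gives
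$$F(S)\le\prod_{s<n}\Big(1+\frac2{s\ln d}\Big)\le e^4.$$

Let $F_*$ be the value of $F$ when all blocks are met. Insert the blocks in dyadic order, from coarse to fine. By (3) and (4), no insertion increases $F$, and each of the $K/2$ levels with odd $k$ multiplies it by at most $e^{-\theta n/16}$. Thus
$$F_*\le\exp\big(-K/(3200\ln d)\big).\tag{5}$$

Now let $S$ contain each used variable $t$ independently with probability $q_t$. The function
$$\Psi(q)=\mathbb EF(S)=r_0\prod_t\big((1-q_t)\mathrm{Id}+q_tP_{j(t)}\big)\,p_n$$
has rank at most two, and $\partial_t\Psi=\mathbb E[F(S\cup t)-F(S\setminus t)]$. The span around $t$ is independent of whether $t\in S$. The bounds above therefore give
$$|\partial_t\Psi|\le\frac{e^4}{\ln d},\qquad\sum_tq_t|\partial_t\Psi|\le\frac{2e^4}{\ln d}.$$

Put $\psi(s)=\min\{1,(d^{2s}-1)/(d-1)\}$. Then $\psi(0)=0$, $\psi=1$ on $[1/2,1]$, and $0\le\psi'\le2\ln d\,(\psi+\frac1{d-1})$. Define
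$$f(x)=\Psi(\psi(x_1),\dots,\psi(x_d))/500.$$
It is continuous and piecewise smooth, with $\|\nabla f\|_1\le8e^4/500<1$. So $f\in\mathcal F(d,2)$.

### Hiding the peak

We have $f(0)=1/500$. On the other hand, $f(x)=F_*/500$ whenever each block contains a variable that is at least $1/2$.

Take $C_0=6400\cdot500$ and $\varepsilon_0=1/(2C_0)$. Let $K$ be the least even integer exceeding $C_0\varepsilon\ln d$, so that $n\le4d^{C_0\varepsilon}\le4\sqrt d$. By (5), the two values above differ by at least $K/(C_0\ln d)>\varepsilon$.

Replace each $x_t$ by $1-x_t$ independently with probability $1/2$. The reflected function is still in $\mathcal F(d,2)$. At any fixed point, it equals $F_*/500$ except with probability at most $n2^{-\ell}$.

Fix the random choices of an algorithm that uses $Q$ values, and run it on the constant function $F_*/500$. Except with probability $(Q+1)n2^{-\ell}$, the reflected function has this value at all the queries and at the output. In that case the algorithm runs identically on it and fails. Hence $Q+1\ge\frac34\,2^\ell/n$. Since $\ell\ge d^{1-C_0\varepsilon}/4-1$, this proves Theorem 1(b). ∎

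## RELATED WORK

TTOpt [5] and PROTES [6] are other black-box optimizers built on the TT-format. Theorem 1(b) applies to them, as it does to TT-cross followed by `optima_tt`. Savostyanov [7] proved maximum-norm error bounds for cross interpolation with maximum-volume pivots. Those bounds assume that such pivots have been found.

The closest complexity results we know concern products of smooth univariate factors. Their uniform recovery was studied by Bachmayr, Dahmen, DeVore and Grasedyck [8], Novak and Rudolf [9], and Krieg and Rudolf [10]. Krieg [11] treats their global optimization. These works are confined to rank one and bound the derivatives of each factor separately. The scheme in Theorem 1(c), finding a nonzero value and then reading the coordinate lines, comes from [8].

Several of our tools are borrowed. Refining an interpolation table by counterexamples comes from the learning of multiplicity automata [12]. Lemma 1 is the usual trimming of a dynamic program [13]. The proof of Theorem 2 uses the maximum-volume and skeleton principles [16]. Its recursion of bounded depth follows the pattern of Simon's factorization forests [14] and Newman's analysis of branching programs [15]. The failure of Stieltjes integration at Hölder exponent $1/2$, and the argument of removing points one at a time, go back to Young [17].

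## DISCUSSION

The stretched exponential is specific to the maximum norm. Suppose that $|f(x)-f(y)|\le(\sum_tw_t|x_t-y_t|^p)^{1/p}$ for some $1\le p<\infty$ and a probability vector $w$, which may be unknown. Then Theorems 3 and 4 with $\delta=(\varepsilon/2)^p$ show that $O_{R,\varepsilon,p}(d^2)$ values suffice.

The logarithm in Theorem 2 is necessary. In our rank-two function, changing one variable in each block lowers the value by order $\ln n/\ln d$. For fixed $n$ and large $d$, these variables can be chosen outside any set of size $o(d)$.

The results are asymptotic, and we report no numerical experiments. The constants in the two exponents are far apart: our $c$ is exponentially small in $R$, and $C_0$ is large. The upper bound uses exact rank and exact arithmetic. It concerns Algorithm 1, whose beam is selected by a different rule than that of `optima_tt`. The true dependence on $R$ and the effect of noise are not determined here.

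## CONCLUSION

For fixed TT-rank $R\ge2$ and small fixed $\varepsilon$, optimizing a max-norm Lipschitz function from exact values costs $\exp(d^{1-\Theta(\varepsilon)})$. Cross interpolation on random columns, with a checked beam search, attains this rate up to the constant in front of $\varepsilon$.

## APPENDIX

### Two auxiliary lemmas

**Lemma 1.** *Given the cores, of size at most $R$, of a tensor $\mathcal T$, a beam search of width $O_R((d/\eta)^{R+1})$ finds a maximizer and a minimizer to within $\frac\eta4\operatorname{osc}\mathcal T$.*

*Proof.* Subtract one entry from $\mathcal T$. The ranks are now at most $R+1$, and $\|\mathcal T\|_\infty\le\operatorname{osc}\mathcal T$. At each step, extend the retained prefixes by one index and compute their products of cores. Gram–Schmidt with pivoting selects among these vectors a basis in which all of them have coefficients at most $2^R$ in modulus.

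Keep one prefix from each cell of a coefficient grid of step $\eta/(4d(R+1))$. The basis vectors belong to actual prefixes. So two prefixes in one cell differ by at most $\frac\eta{4d}\operatorname{osc}\mathcal T$ on every continuation. Summing over the $d$ steps, every entry is within $\frac\eta4\operatorname{osc}\mathcal T$ of an entry in the final beam. ∎

**Lemma 2.** *Let $Q$ be a polynomial of degree at most $R$ without zeros in $[0,Z]$, and let $T\ge2R$. Then $[0,Z]$ splits into at most $2R+2$ intervals, alternately flat and short and starting with a flat one, such that:*

- *every short interval has endpoint ratio at most $T^{2R+2}$;*
- *for every $P$ of degree at most $R$, the oscillation of $P/Q$ on a flat interval is at most $O_R(1/T)$ times its oscillation on $[0,Z]$.*

*Proof.* Write $Q=\sum Q_az^a$ and $P=\sum P_az^a$, and put $M(z)=\max_a|Q_a|z^a$. The maximizing index changes at no more than $R$ positive points. Let $\beta$ range over these points and $Z$. The short intervals are the components of $[0,Z]\cap\bigcup_\beta[\beta/T,\beta T]$.

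Let $o$ be the oscillation of $P/Q$ on $[0,Z]$. After subtracting a constant, $|P/Q|\le o$. For $z\le Z$ we then have $|P|\le(R+1)oM(z)$ on $[0,z]$. By equivalence of norms on polynomials of degree at most $R$, this gives $|P_b|z^b=O_R(oM(z))$ for all $b$.

Let $z>0$ lie in a flat interval. One index $a$, depending only on that interval, is maximizing throughout $[z/T,zT]\subseteq[0,Z]$. Use the last bound at $zT$ for $b>a$, and at $z/T$ for $b<a$. It gives $|P_b|z^b=O_R(oM(z)/T)$ for $b\ne a$. In the same way, $|Q_b|z^b\le M(z)/T$. Hence $P(z)/Q(z)=P_a/Q_a+O_R(o/T)$. The point $z=0$ follows by continuity. ∎

### Proof of Theorem 2

We surround the changed coordinates by noise. At full intensity the noise erases the change, and switching it on costs only $O(\ln(2k)/\ln d)$. All implied constants depend only on $R$.

**Step 1. Normalization.** Add a constant to $f$ and increase $R$ by one, so that $1\le f\le2$. Put $b=4R^3$. We may assume that $d$ is large and, after adding dummy variables, that $d=m^{b+1}$ for an integer $m$. Put $m_0=\lfloor\sqrt m\rfloor$, and define $\lambda$ by
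$$H_1=e^\lambda,\qquad H_{r+1}=H_r^{100},\qquad H_R^{200R^4}=m_0.$$
Then $\lambda=\Theta(\ln d)$. We may assume $k\le e^\lambda$, since otherwise the claim follows from $\operatorname{osc}f\le1$.

Substituting values for the variables in an interval $J=(s,t]$ is a contraction $V_s\to V_t$ in the supremum norm. By John's theorem, each $V_t$ has coordinates whose Euclidean norm lies between this norm and $\sqrt R$ times it. Pad the coordinates with zeros. We obtain continuous $R\times R$ matrices $G_t$ with
$$f(y)=u\,A_{(0,d]}(y)\,v,\qquad A_J(y)=\prod_{t\in J}G_t(y_t),\qquad\|A_J(y)\|\le\sqrt R,$$
where $\|u\|,\|v\|=O(1)$. Write $A_J=A_J(x)$. We say that $y$ is *supported in* $J$ if $y=x$ outside $J$.

**Step 2. The exceptional set.** Divide $[d]$ recursively into $m$ equal intervals, forming a tree of depth $b+1$. For a node $I$, let $r(I)$ be the least $r\ge1$ that is at least the value at its parent and satisfies
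$$\sigma_{r+1}(A_I)\le1/H_{r+1}.$$
Here $\sigma_j$ is the $j$-th singular value, and $\sigma_{R+1}=0$.

Write $r=r(I)$ and $H=H_r$. Let $\hat I$ be the highest ancestor of $I$ with the same $r$, possibly $I$ itself. Then $\sigma_r(A_{\hat I})>1/H$. For $r>1$ this follows from minimality, and for $r=1$ from $f\ge1$. Fix matrices $U,W$, depending only on $\hat I$, with
$$UA_{\hat I}W=\mathrm{Id}_r,\qquad\|U\|=1,\qquad\|W\|\le H.$$
Put $g(y)=UA_{\hat I}(y)W$. Then $g(x)=\mathrm{Id}$ and $\|g(y)\|\le\sqrt RH$.

Consider the matrices $g(y)-\mathrm{Id}$ for $y$ supported in $I$, together with $H^{-20}$ times the $r^2$ matrix units. Regard them as vectors in $\mathbb R^{r^2}$. Let $\Delta(I)$ be the largest absolute determinant of $r^2$ of them. Then
$$H^{-20r^2}\le\Delta(I)\le O(H^{r^2}).$$

Call a child $J$ of $I$ *good* if $r(J)=r(I)$ and $\Delta(J)\ge H^{-10}\Delta(I)$, and *bad* otherwise. Along a descending path, $r$ increases fewer than $R$ times. While $r$ is constant, $\Delta$ does not increase, so at most $3R^2$ steps are bad. Hence every path has at most $b$ bad steps.

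If $I$ has at least $2m_0$ good children, the first $m_0$ of them form its *left end* and the last $m_0$ its *right end*. Its *middle* is the interval strictly between the two ends. If $I$ has fewer good children, its middle is empty.

Call the root *active*. Also call active each bad child of an active node that lies outside that node's middle. Active nodes have depth at most $b$. Let $X$ be the union, over all active nodes, of their good children outside the middle. Then
$$|X|\le(b+1)\frac{2m_0}m\,d=O\big(d^{1-1/(2b+2)}\big).$$
Each coordinate of an active node lies in its middle, in $X$, or in the middle of an active descendant.

**Step 3. Algebra within a node.** Fix a node $I$ with nonempty middle. For a cut $t$ in $\hat I$, split $A_{\hat I}=A'A''$ at $t$, and put $U_t=UA'$ and $W_t=A''W$. Then $U_tW_t=\mathrm{Id}$. We claim that every good child $J=(s,t]$ satisfies
$$A_J=W_sU_t+O(H^{-98}).\tag{6}$$
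Indeed, $U_sA_J=U_t$ and $A_JW_t=W_s$. So for a unit row $p$ and a unit column $q$,
$$\begin{pmatrix}U_s\\p(\mathrm{Id}-W_sU_s)\end{pmatrix}A_J\begin{pmatrix}W_t&(\mathrm{Id}-W_tU_t)q\end{pmatrix}=\begin{pmatrix}\mathrm{Id}_r&0\\0&p(A_J-W_sU_t)q\end{pmatrix}.$$
The $(r+1)$-th singular value of the left side is at most $O(H^2)\sigma_{r+1}(A_J)=O(H^{-98})$. This proves (6).

Suppose that $y=x$ on a good child. Let $y'$ and $y''$ agree with $y$ to its left and to its right respectively, and with $x$ elsewhere. By (6),
$$g(y)=g(y')g(y'')+O(H^{-97}).\tag{7}$$
Next suppose that $y=x$ on two good children. Let $y'$ agree with $y$ between them, and with $x$ elsewhere. Using (6) twice gives
$$f(y)=\alpha\,g(y')\,\beta+O(H^{-97}),\qquad\|\alpha\|\,\|\beta\|=O(H).\tag{8}$$
The row $\alpha$ depends only on the variables before the first child, and the column $\beta$ only on those after the second.

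For a good child $J$, take a tuple that attains $\Delta(J)$. For $a\in[r^2]$, let $y^{J,a}$ be the point supported in $J$ that gives its $a$-th element. If that element is a scaled matrix unit, take $y^{J,a}=x$. By Cramer's rule, every $y$ supported in $I$ satisfies
$$g(y)-\mathrm{Id}=\sum_a\theta_a\big(g(y^{J,a})-\mathrm{Id}\big)+O(H^{-10}),\qquad|\theta_a|\le H^{10}.\tag{9}$$

**Step 4. The noise.** To *shake* a good child $J$, draw a uniform $a\in[r^2]$ and a standard exponential $\xi$. Then set the variables of $J$ to those of
$$x+\min\{1,\xi/\lambda\}\,(y^{J,a}-x).$$
The outcome has *type* $a$ if $\xi\ge\lambda$, and type $0$ otherwise. Each type $a\ge1$ has probability $\pi=e^{-\lambda}/r^2\ge1/(r^2H)$.

For $a=0,\dots,r^2$, let $g^J_a$ be the expectation of $g$ when only $J$ is shaken, conditioned on type $a$. The *color* of $J$ is this list of matrices, with entries rounded to multiples of $H^{-60}$. There are at most $H^{124R^4}$ colors.

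Put $n=\lceil H^{41}\rceil$ and $Z=H^{40}$. Number the children in each end $1,\dots,m_0$. By the choice of $m_0$, each end contains $2n$ children of one color whose numbers are even and less than $m_0$. Form one *group* from $n$ such children in the left end. Form two successive groups of $n$ from the $2n$ such children in the right end.

Only members of groups will be shaken. Each member thus has an untouched good child on either side, and (7) and (8) apply.

For each of the two ends, take the matrices $g_a=g_a^J$ of one fixed member $J$. Shake members $J_1<\dots<J_j$ of a group independently, conditioned on types $a_1,\dots,a_j$. We claim that
$$\mathbb Eg=g_{a_1}\cdots g_{a_j}+O(H^{-17}),\qquad\|g_{a_1}\cdots g_{a_j}\|\le2\sqrt RH.\tag{10}$$
Let $E_i$ be the expectation when only $J_i,\dots,J_j$ are shaken, with $E_{j+1}=\mathrm{Id}$. By (7) and the equality of colors, $E_i=g_{a_i}E_{i+1}+O(H^{-59})$. Therefore
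$$E_1-g_{a_1}\cdots g_{a_j}=\sum_ig_{a_1}\cdots g_{a_{i-1}}\,O(H^{-59}).$$
By induction on $j$, the right side is $O(nH^{-58})=O(H^{-17})$. Since $\|E_1\|\le\sqrt RH$, both parts of (10) follow.

We now define *noise of intensity* $z\in[0,Z]$ on a group. Draw a geometric variable $\nu\in\{0,1,\dots\}$ of mean $Z$. Shake the first $\min(\nu,n)$ members, with each $\xi$ replaced by $(\xi-\ln(Z/z))_+$. Intensity $0$ changes nothing. Different groups receive independent noise.

Each $\xi$ exceeds $\ln(Z/z)$ with probability $z/Z$, and the excess is again standard exponential. Among $\nu$ trials, the number of such events is geometric with mean $z$.

The truncation at $n$ is harmless. By (10), a product of $j$ matrices $g_a$ has norm at most $(2\sqrt RH)^{\lceil j/n\rceil}$. For an independent copy $\nu'$ of $\nu$, we have $\Pr(\nu+\nu'+1>in)\le2e^{-iH/4}$. So lengths above $n$ contribute only $O(e^{-H/5})$ to the expectations below, and all the series converge absolutely.

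Let $h=(1-e^{-\lambda})g_0+\pi\sum_{a\ge1}g_a$. By (10), noise of intensity $z$ on one group gives
$$\mathbb Eg=S(z)+O(H^{-17}),\qquad S(z)=\sum_{j\ge0}\frac{z^jh^j}{(1+z)^{j+1}}=\big(\mathrm{Id}+z(\mathrm{Id}-h)\big)^{-1},\tag{11}$$
and $\|S(z)\|=O(H)$.

**Step 5. Full noise erases the middle.** Put $S=S(Z)$ and fix $a\ge1$. Let $\Pi$ be the product of $j\le n$ of the matrices $g_0,\dots,g_{r^2}$, drawn independently according to the law of the types. Let $N_a$ be the number of factors of type $a$. Then
$$\frac1j\sum_{i=1}^jh^{i-1}(g_a-h)h^{j-i}=\mathbb E\Big[\Big(\frac{N_a}{j\pi}-1\Big)\Pi\Big]=O\big(H(j\pi)^{-1/2}\big).$$
Given $j=\nu+\nu'+1$, the variable $\nu$ is uniform on $\{0,\dots,j-1\}$. Also $\mathbb E(1/j)=1/(1+Z)$. Hence
$$S(g_a-h)S=O\big(H(Z\pi)^{-1/2}\big)=O(H^{-18}).$$
Moreover, $S(h-\mathrm{Id})S=(S-\mathrm{Id})S/Z=O(H^{-38})$. Combining these two bounds with (9), we obtain
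$$S\,g(y)\,S=S^2+O(H^{-8})\quad\text{for every }y\text{ supported in }I.\tag{12}$$
The same holds for any matrix within $O(H^{-10})$ of an average of such $g(y)$.

Let $S_-$ and $S_+$ be the matrices $S$ of the left and right ends. Let $y'$ be supported in the middle. By (7) and (11), both $S_-$ and $g(y')S_+$ are within $O(H^{-16})$ of such averages. Apply (12) first for $S_+$ and then for $S_-$:
$$S_-\,g(y')\,S_+^2=S_-\,g(y')\,S_+S_-S_+ +O(H^{-6})=S_-^2S_+ +O(H^{-6}).$$

Now take any point that equals $x$ on $I$ outside the middle, and apply full noise to the three groups. Use (8) for the first and last good children, then (7) and (11). This gives
$$\mathbb Ef=\alpha\,S_-^2S_+\,\beta+O(H^{-5}).\tag{13}$$
The main term does not depend on the values in the middle.

**Step 6. Switching the noise on is cheap.** Take at most $k$ disjoint nodes with nonempty middles. Take a point that equals $x$ on each of these nodes outside its middle. Let $\Phi(z_1,\dots,z_K)$, with $K\le3k$, be the expectation of $f$ when their groups receive noise of the given intensities. The values of $H$ and $Z$ may differ between nodes, but always $H\ge e^\lambda$.

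The function $\Phi$ has two properties.

(i) Changing all the numbers $\ln z_j$ simultaneously, each by at most $s$, changes $\Phi$ by at most $s/\lambda$. Indeed, with the same random draws, no coordinate of the noisy point moves by more than $s/\lambda$.

(ii) As a function of one $z_j$, with the others fixed, $\Phi$ is within $O(e^{-16\lambda})$ of a rational function $P/Q_j$. Here $\deg P\le R$, and $Q_j(z)=\det(\mathrm{Id}+z(\mathrm{Id}-h))$ depends only on the group. To see this, condition on the other noise, apply (8) to the good children flanking the group, use (11), and average.

Let $o$ be the oscillation of such a $P/Q_j$ on $[0,Z]$. Apply Lemma 2 with a large constant $T_0$, using (i) on the short intervals. This gives $o\le o/2+O(1/\lambda)$, so $o=O(1/\lambda)$.

Apply Lemma 2 again with $T=T_0k$. The resulting intervals for $z_j$ do not depend on the other variables. Raise all intensities from zero to their full values by repeating two moves at most $R+1$ times:

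- Each variable in turn crosses its next flat interval. By (ii), one crossing costs $O(1/(\lambda k)+e^{-16\lambda})$, so the move costs $O(1/\lambda)$.
- All variables cross their next short intervals together. By (i), this costs $O(\ln(2k)/\lambda)$.

Thus full noise changes the expected value of $f$ by $O(\ln(2k)/\lambda)$.

**Step 7. Conclusion.** Let $y$ be as in the theorem. We turn it into $x$ in $b+1$ rounds, from depth $b$ up to the root. Each round restores the values of $x$ in the middles of the active nodes at that depth.

In a given round, at most $k$ middles need restoring. By Step 2 and the earlier rounds, the current point already equals $x$ on the rest of these nodes. Switch on their noise, restore the middles one at a time, and switch the noise off. By Step 6, and by (13) applied conditionally on the noise outside each node, $f$ changes by
$$O\big(\ln(2k)/\lambda+ke^{-5\lambda}\big)=O\big(\ln(2k)/\ln d\big).$$
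Summing over the $b+1$ rounds proves the theorem. ∎
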